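\documentclass[10pt,envcountsect]{llncs}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\flow}{\mathsf{flow}}
\newcommand{\jump}{\mathsf{jump}}
\newcommand{\inv}{\mathsf{inv}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\unsafe}{\mathsf{unsafe}}
\newcommand{\reach}{\mathsf{Reach}}
\newcommand{\sv}{\mathsf{sv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\lrf}{\mathcal{L}_{\mathbb{R}_{\mathcal{F}}}}

\title{The Precision Cost of $\delta$-Faithful Encodings for Bounded Reachability of Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine how much precision a first-order encoding of bounded reachability needs in order to stay correct under $\delta$-weakening. Our encodings are {\em schemes}: fixed sentences into which the formulas of a hybrid automaton on a compact box are substituted. We construct a scheme $\exists c\,\forall s\,\psi$ with computable terms that works for all such automata. For the full language of computable functions, this refutes a conjecture of Gao, Kong, Chen and Clarke. In dimension $n\geq2$ its terms need $O(2^{(n+1)j})$ input bits for $j$ output bits, which is optimal among $\exists\forall$ schemes. For automata with Lipschitz terms and trajectories, the optimum with $r$ pairs of quantifier blocks is $2^{j/r}$, up to a factor $O(j)$. The lower bounds already hold for deterministic, invariant-free automata with implicitly defined flows. For such automata with polynomial-time terms, $\delta$-complete analysis is $\mathsf{PSPACE}$-complete.
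\end{abstract}

\section{Introduction}

A $\delta$-complete analysis of a hybrid automaton $H$ must report either that $H$ is safe within given bounds, or that its $\delta$-weakening $H^\delta$ has an unsafe trajectory. Gao, Kong, Chen and Clarke~\cite{GKCC} approach this task by writing reachability as a sentence of $\lrf$, the first-order language of computable real functions, and passing it to a $\delta$-decision procedure~\cite{GAC}. The method depends on one property of the sentence: if its weakening is true, then a weakening of the automaton must be unsafe. We call encodings with this property {\em faithful}.

The encodings in~\cite{GKCC} are existential for invariant-free automata, and of the form $\exists\forall$ under an assumption on the invariants. For general nondeterministic flows with invariants, the authors conjecture that the quantifier over trajectories has no first-order replacement.

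We ask how far the method can be pushed. The answer depends on the {\em modulus} $\mu(j)$ of the encoding, which is the number of bits of the quantified variables that determine its terms to $j$ bits. We work on a compact box in $\mathbb R^n$, and consider encodings that, like those of~\cite{GKCC}, substitute the formulas of $H$ into a fixed scheme.
\begin{itemize}
\item {\sf Two quantifiers suffice.} One scheme $\exists c\,\forall s\,\psi$, with $c,s\in[0,1]$, is exact and faithful for all automata. So the conjecture is false in the full language $\lrf$. The modulus is $O(2^{(n+1)j})$ for $n\geq2$ and $O(j2^j)$ for $n=1$. Both orders are optimal among $\exists\forall$ schemes, with any number of variables.
\item {\sf Alternation saves precision at an exact rate.} For automata with Lipschitz terms and trajectories, and the prefix $(\exists^*\forall^*)^r$, the best modulus lies between $\Omega(2^{j/r})$ and $O(j2^{j/r})$. In particular, no scheme whose terms are Lipschitz or polynomial-time computable is faithful for these automata.
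\item {\sf The obstruction appears without nondeterminism.} The lower bounds are unconditional and hold for deterministic, invariant-free automata with one mode and no jumps. For automata of this kind with polynomial-time terms, $\delta$-complete analysis is $\mathsf{PSPACE}$-complete. The $\mathsf{NP}$ bound stated for them in~\cite{GKCC} therefore fails unless $\mathsf{NP}=\mathsf{PSPACE}$.
\end{itemize}
The hard deterministic automata specify their flows by implicit equations, as the framework allows. We claim no lower bound for flows presented explicitly as $y=F(x,t)$.

Section~\ref{sec:def} defines schemes and faithfulness. Section~\ref{sec:upper} constructs the encodings, and Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the scope of the results and conclude.

\paragraph{Related Work.}
The closest positive result is due to Casagrande, Piazza, Policriti and Mishra~\cite{CPPM}. They eliminate the trajectory quantifier with Michael's selection theorem, under lower semicontinuity and convexity-type hypotheses. Our two-quantifier scheme needs neither hypothesis, but uses a richer language. On the negative side, general selection problems are described in~\cite{CDP} as inexpressible with polynomials, and connectivity is not a first-order query over the real field~\cite{BDLW}. These results concern exact semantics and give no precision bounds. Robustness has been used to obtain decidability~\cite{Franzle} and complete proof systems~\cite{AP}. Blanc~\cite{Blanc} proves $\mathsf{PSPACE}$-completeness of reachability for polynomially robust maps and differential equations. Our hardness result concerns a single flow of duration at most one, whose flow predicate has polynomial-time terms.

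Several of our tools are classical. Subdividing a path by alternating quantifiers goes back to Savitch~\cite{Savitch}, and reading quantifiers as circuit gates to Furst, Saxe and Sipser~\cite{FSS}. Lemma~\ref{lem:mono} is a variant of the monotone depth hierarchy of Klawe, Paul, Pippenger and Yannakakis~\cite{KPPY}. Drawing formulas as mazes appears in~\cite{BLMS}. For $n=1$, the count in Lemma~\ref{lem:code} is the Hausdorff entropy of graphs of continuous functions, studied by Sendov and Penkov (see~\cite{Sendov}).

\section{$\lrf$-Encodings of Hybrid Automata}\label{sec:def}

\subsection{Automata and $\delta$-Weakening}

We recall the setting of~\cite{GKCC}. Terms of $\lrf$ are built from computable real functions, and atoms are $t>0$ and $t\geq0$. An equation is a conjunction of two inequalities. Negations are pushed to the atoms, where $\neg(t\geq0)$ becomes $-t>0$ and $\neg(t>0)$ becomes $-t\geq0$. The weakening $\varphi^\delta$ then replaces each right-hand side $0$ by $-\delta$. For rational $\delta>0$ and a bounded sentence $\varphi$, an algorithm can correctly report either that $\varphi$ is false or that $\varphi^\delta$ is true~\cite{GAC}.

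Fix a dimension $n\geq1$, a finite set $Q$ of modes and a jump bound $k$. After rescaling, the state space is $X=[0,1]^n$ and each flow lasts at most one time unit. All distances use the maximum norm. An automaton $H$ is given by quantifier-free formulas
\[
\init_q(x),\quad \flow_q(x,y,t),\quad \inv_q(x),\quad \jump_{q\to q'}(x,y),\quad \unsafe_q(x),
\]
and $H^\delta$ weakens all of them.

\begin{definition}[Bounded Reachability]
A {\em segment} in mode $q$ is a continuous map $\xi:[0,\tau]\to X$, with $0\leq\tau\leq1$, such that $\flow_q(\xi(0),\xi(t),t)$ and $\inv_q(\xi(t))$ hold for all $t\in[0,\tau]$. We write $\reach(H)$ if some sequence of at most $k+1$ segments, linked by $\jump$, starts in $\init$ and ends in $\unsafe$. A {\em $\delta$-complete analysis} correctly asserts one of $\neg\reach(H)$ and $\reach(H^\delta)$.
\end{definition}

A flow is {\em deterministic} if $x$ and $t$ admit at most one $y$. It is {\em well-defined} if, whenever $\flow_q(x,y,\tau)$ holds, some continuous $\xi:[0,\tau]\to X$ from $x$ to $y$ satisfies $\flow_q(x,\xi(t),t)$ throughout.

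\begin{definition}[Regular and Plain Automata]
For an integer $L\geq1$, we call $H$ {\em $L$-regular} if the terms of its atoms and all its segments are $L$-Lipschitz. We call $H$ {\em plain} if the terms of its atoms are piecewise linear and $1$-Lipschitz, one mode has a deterministic, well-defined flow and a trivial invariant, and all jumps and all formulas of other modes are $-1\geq0$.
\end{definition}

\subsection{Schemes and Faithfulness}

\begin{definition}[Schemes]
A {\em scheme} $\Phi$ is a prenex sentence with quantifiers over $[0,1]$. Its matrix is an $\wedge,\vee$-combination of $\lrf$-atoms and literals $P(\vec t\,)$ or $\neg P(\vec t\,)$, where $P$ names a formula of the automaton and $\vec t$ are $\lrf$-terms. Substituting the formulas of $H$ gives the sentence $\Phi[H]$.

A function $\mu:\mathbb N\to\mathbb N$ is a {\em modulus} of $\Phi$ if moving the variables within $[0,1]$ by at most $2^{-\mu(j)}$ changes the term of each atom, and each argument of each $P$, by at most $2^{-j}$.
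\end{definition}

\begin{definition}[Faithfulness]
$\Phi$ is {\em faithful} on a class of automata if there is an integer $\kappa\geq1$ such that, for all $H$ in the class and all rational $0<\delta\leq1/\kappa$,
\[
\reach(H)\Rightarrow\Phi[H]\qquad\text{and}\qquad\Phi[H]^\delta\Rightarrow\reach(H^{\kappa\delta}).
\]
\end{definition}

An exact encoding need not be faithful. The reason is that the weakening of a negated equation, $u-v>-\delta\vee v-u>-\delta$, is always true.

\begin{example}\label{ex:fail}
Take the flow $y=x+t$, the initial state $0$, the unsafe set $x\geq1$, and the invariant $x\leq1/3\vee x\geq2/3$. By continuity, $H^\delta$ is safe for $\delta<1/6$. The encoding in~\cite[Section 3.1]{GKCC} imposes the invariant through
\[
\forall t\,\forall y\,(\flow(x,y,t)\to\inv(y)).
\]
Weakening makes this clause vacuous, so the weakened encoding is true for every $\delta>0$. Hence the equivalence lemma of~\cite[Section 3.2]{GKCC} does not hold as stated.
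\end{example}

\section{Faithful Encodings of Bounded Reachability}\label{sec:upper}

\subsection{Quantifying over Codes}

A real number can code a trajectory, but a test for being a valid code would be spoiled by weakening. We therefore quantify over codes without any test.

\begin{definition}[Cantor Sentences]
A {\em Cantor sentence} is a prenex sentence whose variables range over infinite binary strings. Its matrix is an $\wedge,\vee$-combination of atoms $P(\vec f\,)$, where $P$ is a relation symbol and $\vec f$ are real-valued functions of the strings. It has {\em use} $U$, a computable nondecreasing function, if each $f$ can be computed to within $2^{-j}$ from $j$ and the first $U(j)$ bits of each string.
\end{definition}

\begin{lemma}[Transfer]\label{lem:transfer}
Every Cantor sentence with use $U$ is equivalent, under all interpretations of its relation symbols, to a negation-free prenex sentence over $[0,1]$ with the same relation symbols and no other atoms. The new sentence has computable terms, the same sequence of quantifier blocks, and modulus $O(U(j+O(1))+j)$. A prefix $\exists c\,\forall s$ is preserved exactly.
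\end{lemma}

\begin{proof}
Identify strings with points of the middle-thirds Cantor set $C$. We first extend each $f:C^v\to\mathbb R$ to $\mathbb R^v$. Taking differences of successive approximations, write $f=\sum_i f_i$, where $|f_i|=O(2^{-i})$ and $f_i$ is constant on each cube $I$ of level $U(i)$ in the construction of $C^v$. These cubes are at least $3^{-U(i)}$ apart. Extend $f_i$ by
\[
\sum_I f_i(I)\max\bigl(0,\,1-2\cdot3^{U(i)}\dist(x,I)\bigr).
\]
This function is bounded by $O(2^{-i})$ and has Lipschitz constant $O(2^{-i}3^{U(i)})$. The sum over $i$ is a computable extension of $f$. For every $i$ it satisfies
\[
|f(x)-f(x')|=O\bigl(3^{U(i)}\|x-x'\|+2^{-i}\bigr),
\]
which gives the stated modulus.

Now put $u^\pm=u\pm\dist(u,C)$. These maps are computable and $2$-Lipschitz. At least one of $u^-,u^+$ lies in $C$, and both equal $u$ when $u\in C$. So for {\em any} property $A$,
\begin{align*}
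\exists u\in C.\,A(u)&\iff\exists u\in[0,1].\;A(u^-)\wedge A(u^+),\\
\forall u\in C.\,A(u)&\iff\forall u\in[0,1].\;A(u^-)\vee A(u^+).
\end{align*}
Rewrite every quantifier in this way, rename the copies of inner variables, and collect them block by block. For $\exists c\,\forall s\,\psi$ no renaming is needed, since $\forall$ commutes with $\wedge$. The result is then
\[
\exists c\,\forall s\;\bigl(\psi(c^-,s^-)\vee\psi(c^-,s^+)\bigr)\wedge\bigl(\psi(c^+,s^-)\vee\psi(c^+,s^+)\bigr).
\]
\qed
\end{proof}

\subsection{Encodings with Two Quantifiers}

Put $e_1(j)=j2^j$, and $e_n(j)=2^{(n+1)j}$ for $n\geq2$.

Consider triples $(p,p',K)$, where $K\subseteq[0,1]\times X$ is compact and $p,p'\in K$. They form a complete metric space under the maximum of the two point distances and the Hausdorff distance. The {\em arc} of a continuous $\xi:[0,\tau]\to X$, with $\tau\leq1$, consists of the first point of its graph, the last point, and the graph itself. Let $W$ be the closure of the set of arcs. The next lemma is proved in the appendix.

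\begin{lemma}[Coding]\label{lem:code}
There is a map $c\mapsto(p(c),p'(c),K(c))$ from binary strings to $W$ whose range contains every arc. There is also a map $\pi$ such that $\pi(c,s)$ ranges over exactly $K(c)$ as the string $s$ varies. The maps $p,p',\pi$ are computable with use $O(e_n(j))$.
\end{lemma}

\begin{theorem}[Two Quantifiers]\label{thm:two}
For each $n,Q,k$ there is a scheme $\Phi=\exists c\,\forall s\,\psi$ of modulus $O(e_n(j))$ such that, for every automaton $H$ on $X$:
\begin{enumerate}
\item $\Phi[H]$ holds if and only if $\reach(H)$;
\item $\reach(H^\delta)\Rightarrow\Phi[H]^\delta\Rightarrow\reach(H^{\delta'})$ whenever $0\leq\delta<\delta'$.
\end{enumerate}
\end{theorem}

\begin{proof}
By interleaving, one string stands for any fixed number of strings, at the cost of a constant factor in the use. Split $c$ into $c_0,\dots,c_k$, and split $s$ into strings $s_h,\tilde s_h$ for $h\leq k$. Write
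\[
p(c_h)=(0,x_h),\qquad p'(c_h)=(\tau_h,x_h'),\qquad\pi(c_h,s_h)=(t_h,y_h).
\]
Let $\sv((t,y),(\tilde t,\tilde y))$ be the formula $t\neq\tilde t\vee y=\tilde y$. For a mode sequence $\sigma=(q_0,\dots,q_i)$ with $i\leq k$, let $\psi_\sigma(c,s)$ be
\begin{multline*}
\init_{q_0}(x_0)\wedge\bigwedge_{h<i}\jump_{q_h\to q_{h+1}}(x_h',x_{h+1})\wedge\unsafe_{q_i}(x_i')\\
\wedge\bigwedge_{h\leq i}\Bigl(\flow_{q_h}(x_h,y_h,t_h)\wedge\inv_{q_h}(y_h)\wedge\sv\bigl(\pi(c_h,s_h),\pi(c_h,\tilde s_h)\bigr)\Bigr).
\end{multline*}
The sentence $\exists c\bigvee_\sigma\forall s\,\psi_\sigma$ takes the form $\exists c\,\forall s$ once each $\sigma$ receives its own part of $s$. Apply Lemma~\ref{lem:transfer}, treating $\sv$ as a relation symbol, to obtain $\Phi$. All symbols occur positively. So $\Phi[H]^\delta$ is equivalent to the Cantor sentence with each symbol interpreted by its $\delta$-weakening.

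If $\reach(H^\delta)$ holds, choose the $c_h$ to code the arcs of its segments. This proves $\Phi[H]^\delta$, including for $\delta=0$.

Conversely, suppose $\Phi[H]^\delta$ holds. For some $c$ and $\sigma$, the weakened endpoint conditions hold, and the weakened flow and invariant hold at every point of each $K(c_h)$. Replace each coded triple by a sufficiently close arc. By uniform continuity, the terms of $H$ change by less than $\delta'-\delta$. These arcs witness $\reach(H^{\delta'})$.

Finally let $\delta=0$. As a limit of graphs, $K(c_h)$ projects onto exactly $[0,\tau_h]$ in time. By $\sv$, it has only one point above each time. A function with compact graph is continuous, so $K(c_h)$ is the graph of a segment from $x_h$ to $x_h'$. Thus $\reach(H)$ holds.\qed
\end{proof}

\begin{remark}
Running a $(\delta/2)$-decision procedure on $\Phi[H]$ is a $\delta$-complete analysis. The decidability theorem of~\cite{GKCC} thus holds on boxes despite Example~\ref{ex:fail}, without its assumptions on flows and invariants.
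\end{remark}

\subsection{Encodings with Alternation}

With more quantifiers, a trajectory can be revealed in stages. The difficulty is that a single sentence must work at all scales at once.

\begin{theorem}[Alternation]\label{thm:alt}
For each $n,Q,k$ and $L,r\geq1$, some scheme with prefix $(\exists^*\forall^*)^r$ and modulus $O(j2^{j/r})$ is faithful on the $L$-regular automata.
\end{theorem}

\begin{proof}
{\em Codes.} Let $\Lambda$ be the set of $L$-Lipschitz maps $\phi:[0,1]\to\mathbb R^n$ with $\phi(0)=0$. A string supplies, in binary, a parameter $a_u\in[-L,L]^n$ for each dyadic $u\in(0,1]$. Set $\phi(1)=a_1$. Let $u$ be a new dyadic point of level $l$, with neighbors $u\pm e$, where $e=2^{-l}$. In each coordinate, define $\phi(u)$ as the point nearest to $a_u$ in
\[
\bigl[\max(\phi(u-e),\phi(u+e))-Le,\ \min(\phi(u-e),\phi(u+e))+Le\bigr].
\]
By induction these intervals are nonempty, and the resulting maps are exactly the members of $\Lambda$. Each step is nonexpansive in the maximum norm. So knowing the parameters up to level $l$ within some error gives the values up to level $l$ within the same error.

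List the $i$-th digits of the level-$l$ parameters at stage $\max(i,rl)$. Then $O(j2^{j/r})$ bits give $\phi$ to within $O(2^{-j})$ at all dyadic points of level at most $l_0=\lfloor j/r\rfloor$.

{\em The formula.} We express that a segment leads from $x$ to $x'$ in time $\tau$ by a game of $r$ rounds. In round $h$, player $\exists$ chooses $b_h\in X$ and $\phi_h\in\Lambda$, and then $\forall$ chooses a string. In round one, $\forall$ also chooses $l\in\{1,2,\dots,\infty\}$, coded as the position of the first $1$ in a further string.

Put $\lambda=2^{-l}$, with the convention $\lambda^0=1$. Let $u_h\in[0,1]$ have as binary digits the first $l$ bits of the string of round $h$. With $\Pi$ the coordinatewise projection onto $X$, put
\[
\eta_h(u)=\Pi\bigl(b_h+\lambda^{h-1}\phi_h(u)\bigr),\qquad T_h=\sum_{i=1}^{h}\lambda^{i-1}u_i,
\]
\[
m_h=\|\eta_{h+1}(0)-\eta_h(u_h)\|+\|\eta_{h+1}(1)-\eta_h(u_h+\lambda)\|.
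\]
The matrix is
\[
\eta_1(0)=x\wedge\eta_1(1)=x'\wedge\bigwedge_{h<r}\min(\lambda^r,m_h)\leq0\wedge\flow_q(x,\eta_r(u_r),\tau T_r)\wedge\inv_q(\eta_r(u_r)).
\]
Quantify the endpoints and durations existentially, add the $\init$, $\jump$ and $\unsafe$ conditions, and take the disjunction over mode sequences. After prenexing, the prefix is still $(\exists^*\forall^*)^r$.

{\em Modulus.} The first $j$ bits tell us whether $l\leq l_0$. If so, all required values of the $\phi_h$ lie at points of level at most $l_0$. If not, then $\lambda\leq2^{-j/r}$, so each $\min(\lambda^r,m_h)$ is at most $2^{-j}$. Moreover, truncating $u_r$ to $l_0$ digits changes $\eta_r(u_r)$ by at most $L\lambda^{r-1}2^{-l_0}\leq2L2^{-j}$. The remaining quantities need $O(j)$ bits. So the use is $O(j2^{j/r})$, and Lemma~\ref{lem:transfer} applies, with ``$\geq0$'' as an additional relation symbol.

{\em Completeness.} Given a segment $\xi$, the map $\gamma(u)=\xi(\tau u)$ is $L$-Lipschitz. Player $\exists$ arranges that $\eta_h(u)=\gamma(T_{h-1}+\lambda^{h-1}u)$. The first move does not depend on $l$, and if $\lambda=0$ the later $\eta_h$ are constant. Every conjunct holds.

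{\em Soundness.} Let $0<\delta<2^{-r}$, and fix a winning strategy of $\exists$ for the weakened formula. Let $\forall$ choose $l$ with $\delta<\lambda^r\leq2^r\delta$. Then $m_h\leq\delta$ in every play. Let $\forall$ pad the strings of the $r$ rounds with zeros. The plays are now indexed by $T=T_r\in\{0,\lambda^r,\dots,1-\lambda^r\}$. Write $y_T=\eta_r(u_r)$ and $y_T^+=\eta_r(u_r+\lambda)$, so that $\|y_T-y_T^+\|\leq L\lambda^r$.

Suppose consecutive plays $T<T'$ first differ in $u_h$. They share $\eta_h$. All later $u_i$ equal $1-\lambda$ in the first play and $0$ in the second. Hence $y_T^+$ and $y_{T'}$ both lie within $(r-h)\delta$ of $\eta_h(u_h+\lambda)$, where $u_h$ is taken from the first play. Likewise, $y_0$ is within $r\delta$ of $x$, and the last $y_T^+$ is within $r\delta$ of $x'$.

Interpolate linearly through the points $(\max(\tau,\delta)\,T,\ y_T)$. The resulting path has endpoints within $O(\delta)$ of $x$ and $x'$. Each point of its graph is within $O(\delta)$ of a tested point $(\tau T,y_T)$. Since the terms of $H$ are $L$-Lipschitz, these paths witness $\reach(H^{\kappa\delta})$ for some $\kappa>2^r$ that depends only on $L$ and $r$.\qed
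\end{proof}

\section{Lower Bounds for Bounded Reachability}\label{sec:lower}

\subsection{From Schemes to Monotone Formulas}

\begin{definition}[Networks]
Let $f$ be a monotone Boolean function and $0<\rho\leq1$. A {\em $\rho$-network for $f$} is a finite directed graph drawn in $[0,1]\times X$, with rational vertices and straight edges along which time strictly increases. Its source is the origin, and its sink has first space coordinate $\theta$.

Each variable $z_i$ labels one edge, called a {\em contact}, and the other edges are permanent. Let $S_z$ be the union of the permanent edges and the contacts with $z_i=1$. We require:
\begin{itemize}
\item Edges without a common endpoint are at least $\rho$ apart.
\item Contacts do not touch one another, the source or the sink.
\item Edges not incident with the sink lie in $y_1\leq\theta-\rho$.
\item If $f(z)=1$, then $S_z$ contains a directed path $\Gamma_z$ from source to sink. If $f(z)=0$, then source and sink lie in different components of $S_z$, and we let $\Gamma_z$ be the source alone.
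\end{itemize}
\end{definition}

\begin{lemma}\label{lem:path}
Let $\delta\leq\rho/3$. If a continuous curve starts within $\delta$ of the origin, stays within $\delta$ of $S_z$, and ends in $y_1\geq\theta-\delta$, then $f(z)=1$.
\end{lemma}

\begin{proof}
The closed $\delta$-neighborhoods of the components of $S_z$ are disjoint, so the curve stays near the component of the source. That component has a point with $y_1\geq\theta-2\delta>\theta-\rho$. Such a point lies on an edge incident with the sink.\qed
\end{proof}

A {\em $(d,b,a)$-formula} has $d$ alternating levels of $\vee$ and $\wedge$ gates of fan-in at most $2^b$. Its leaves are monotone functions, possibly constant, of at most $a$ variables.

\begin{lemma}[Discretization]\label{lem:disc}
Take a $\rho$-network for $f$, and let $2^{1-j}\leq\delta\leq\rho/3$. Let $\Phi$ have modulus $\mu$, $d$ quantifier blocks of at most $v$ variables each, and at most $a$ occurrences of flow symbols. Suppose that
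\begin{equation}\label{eq:hyp}
\reach(H)\Rightarrow\Phi[H]\quad\text{and}\quad\Phi[H]^{2^{1-j}}\Rightarrow\reach(H^\delta)
\end{equation}
for all plain $H$. Then $f$ has a $(d,b,a)$-formula with $b=v(\mu(j)+1)$, whose gates follow the prefix of $\Phi$. If all edges have slope at most $1$, it suffices to assume~\eqref{eq:hyp} for $1$-regular plain $H$.
\end{lemma}

\begin{proof}
Put $\varepsilon=2^{-j}$. Let $H_z$ have initial set $\|x\|\leq0$, unsafe set $x_1\geq\theta$, and flow
\[
\|x\|\leq0\ \wedge\ \dist((t,y),S_z)\leq0\ \wedge\ \varepsilon\min\bigl(1,\dist((t,y),\Gamma_z)\bigr)\leq0.
\]
The exact flow follows $\Gamma_z$. So $H_z$ is plain, and it is $1$-regular under the slope condition. If $f(z)=1$ then $\reach(H_z)$ holds. By Lemma~\ref{lem:path}, $\reach(H_z^\delta)$ implies $f(z)=1$.

Let $\Phi_G$ be $\Phi$ with its quantifiers restricted to $G=2^{-\mu(j)}\mathbb Z\cap[0,1]$. Moving all variables by at most $2^{-\mu(j)}$ changes each atom of $\Phi[H_z]$ by at most $\varepsilon$. Induct along the prefix, matching each real value with a nearest grid value and each grid value with itself. This gives
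\[
\Phi[H_z]\ \Rightarrow\ \Phi_G[H_z]^\varepsilon\ \Rightarrow\ \Phi[H_z]^{2\varepsilon}.
\]
By~\eqref{eq:hyp}, the middle sentence has truth value $f(z)$.

Expand its quantifier blocks into gates, and fix an assignment of grid values. Only flow literals can depend on $z$. A negated one is true after weakening. In a positive one, the third conjunct is true after weakening. The second conjunct is constant or equal to a single $z_i$, since a point is within $\varepsilon$ of at most one contact. So the matrix is a monotone function of at most $a$ variables.\qed
\end{proof}

\subsection{The Hard Instances}

Let $f_1^\wedge$ and $f_1^\vee$ be the conjunction and the disjunction of $w$ variables. Let $f_d^\wedge$ be the conjunction of $B$ copies of $f_{d-1}^\vee$ on disjoint variables, and define $f_d^\vee$ dually. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:mono}
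Let $a\geq1$ and $w\geq2a$.
\begin{enumerate}
\item If $B\geq2d(b+1)$, no $(d,b,a)$-formula with top gate $\vee$ computes $f_d^\wedge$. The same holds with $\vee$ and $\wedge$ exchanged.
\item If a $(2,b,a)$-formula with top gate $\vee$ computes $f_2^\wedge$, then $b\geq B\log_2(w/a)$.
\end{enumerate}
\end{lemma}

\paragraph{Networks of bounded slope.}
We draw any read-once $\wedge,\vee$-formula in the $(t,y_1)$-plane, using lattice steps $(1,0)$ and $(1,\pm1)$ without crossings. A drawing of {\em size} $(\ell,h)$ lies in $[0,\ell]\times[0,h-1]$. It meets the lines $t=0$ and $t=\ell$ only at its terminals $(0,0)$ and $(\ell,0)$.
\begin{itemize}
\item A variable is three horizontal steps, of which the middle one is the contact. The size is $(3,1)$.
\item A conjunction of $p$ drawings of size $(\ell,h)$ places them in series. The size is $(p\ell,h)$.
\item A disjunction translates the $i$-th drawing by $(ph,ih)$, for $0\leq i<p$. Its left terminal is reached along the diagonal from $(0,0)$ to $(ih,ih)$ and then horizontally. The right terminals are joined by the mirror image of these edges. The size is $(\ell+2ph,ph)$.
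\end{itemize}
By induction, a true formula yields a directed path between the terminals, and a false one leaves them disconnected.

Finally, append a diagonal from $(\ell,0)$ to the sink $(\ell+h,h)$, and scale by $1/D$, where $D=\ell+h$. The distance between disjoint plane segments is attained at an endpoint of one of them, so disjoint steps were at least $1/2$ apart before scaling. We obtain a $1/(2D)$-network with slopes at most $1$.

\begin{theorem}[Lower Bound for Alternation]\label{thm:lowalt}
For all $n,r\geq1$, a scheme with prefix $(\exists^*\forall^*)^r$ that is faithful on the $1$-regular plain automata has modulus $\Omega(2^{j/r})$. No purely existential or purely universal scheme is faithful on this class.
\end{theorem}

\begin{proof}
Let $a,v\geq1$ be as in Lemma~\ref{lem:disc}. For large $j$, faithfulness gives~\eqref{eq:hyp} with $\delta=\kappa2^{1-j}$. Put $b=v(\mu(j)+1)$, $w=2a$ and $B=4r(b+1)$.

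The drawing of $f_1^\vee$ has length $3+2w\leq5w$ and height $w$. By induction, the drawing of $f_{2i}^\wedge$ has length at most $(2i+3)wB^i$ and height $wB^{i-1}$. So the network for $f_{2r}^\wedge$ has $D\leq4(r+2)aB^r$. If $\delta\leq1/(6D)$, then Lemma~\ref{lem:disc} contradicts Lemma~\ref{lem:mono}(1). Therefore
\begin{equation}\label{eq:trade}
24(r+2)\,a\,\bigl(4r(b+1)\bigr)^r>1/\delta,
\end{equation}
and $\mu(j)=\Omega(2^{j/r})$. For a single block, apply the same two lemmas with $d=1$ to the network for $f_1^\wedge$ or $f_1^\vee$.\qed
\end{proof}

\begin{corollary}
No scheme with modulus $2^{o(j)}$ is faithful on the $1$-regular plain automata. In particular, this holds for schemes whose terms are H\"older continuous or polynomial-time computable, since these have polynomial moduli~\cite{Ko}.
\end{corollary}

\begin{remark}
Inequality~\eqref{eq:trade} uses~\eqref{eq:hyp} for just one pair $(j,\delta)$ with $2^{1-j}\leq\delta$. It therefore also covers schemes that depend on $\delta$. If $a$, $v$ and $\mu(j)$ are polynomial in $\log(1/\delta)$, it forces $r=\Omega(\log(1/\delta)/\log\log(1/\delta))$.
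\end{remark}

\begin{remark}[Nondeterministic flows]
For $n=2$ the same bound holds with one fixed flow, if invariants are allowed. Use states $(u,y)$, the flow $u'=u+t\wedge|y'-y|\leq t$ with its terms divided by $3$, and the invariant $\dist((u,y),S_z)\leq0$. Start at the origin, and let $y\geq\theta$ be unsafe. The proof of Lemma~\ref{lem:disc} applies with $\inv$ in place of $\flow$, and with Lemma~\ref{lem:path} applied to the curve of states.
\end{remark}

Without a bound on speed, contacts can fill all of space-time. This gives the match for Theorem~\ref{thm:two}.

\begin{theorem}[Lower Bound for Two Blocks]\label{thm:lowtwo}
A scheme with prefix $\exists^*\forall^*$ that is faithful on the plain automata has modulus $\Omega(e_n(j))$.
\end{theorem}

\begin{proof}
We build $\Omega(1/m)$-networks for $f_2^\wedge$, for all large integers $m$. We first allow edges of constant time, keeping the graph acyclic and all times below $1$. Then we add to the time of each vertex a tiny rational multiple of its rank in a topological order, with rank $0$ for the source. Time now increases strictly along edges, and $\rho$ is at worst halved.

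{\em Case $n=1$.} Draw a disjunction of $m$ variables as a ladder of unit edges. Go from $(0,0)$ to $(1,0)$ and up to $(1,m-1)$. From each $(1,i)$, three horizontal edges lead to $(4,i)$, and the middle one is a contact. Go down along $t=4$ to $(4,0)$, and then to $(5,0)$. Put $m$ ladders in series, continue up to the sink $(5m,m)$, and scale by $1/(6m)$. Here $B=w=m$.

{\em Case $n\geq2$.} Take a Hamiltonian path of the grid $\{0,\dots,m-1\}^{n+1}$ that starts at the origin and snakes through each time slice before entering the next. It has $B=m^{n+1}-m$ spatial edges. Replace the middle third of each by the drawing of $f_1^\vee$ with $w=2a$, scaled to length $1/3$. Let its height point along another spatial axis.

This height is less than $1/6$. So a point of a copy has exactly one coordinate at distance at least $1/3$ from the integers, and it determines the edge to which the copy belongs. The copies thus avoid one another and all other edges. Only finitely many local patterns occur, so disjoint edges are separated by a constant independent of $m$. Append one time step and then a run along $y_1$ to $y_1=m$. Scale by $1/(m+1)$.

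In both cases take $\delta=\kappa2^{1-j}$, and choose $m=\Theta(2^j)$ with $\delta\leq\rho/3$. Lemmas~\ref{lem:disc} and~\ref{lem:mono}(2) give $v(\mu(j)+1)\geq B\log_2(w/a)=\Omega(e_n(j))$.\qed
\end{proof}

\subsection{Complexity of $\delta$-Complete Analysis}

The same networks limit algorithms that may inspect the automaton freely.

\begin{theorem}[Complexity]\label{thm:pspace}
Fix a rational $\delta>0$. For any class of automata whose terms can be evaluated on their domains to within $2^{-j}$ in time polynomial in $|H|+j$, $\delta$-complete analysis is in $\mathsf{PSPACE}$.

There is one polynomial-time computable function $g$ such that the problem is $\mathsf{PSPACE}$-hard for terms built from $g$ and affine maps with binary rational coefficients. Hardness holds with $n=1$, one mode, $k=0$, no invariant, and a deterministic, well-defined flow.
\end{theorem}

\begin{proof}
For membership, choose $j$ polynomial in the input size so that moving arguments by $2^{1-j}$ changes each term by at most $\delta/4$. For each segment, guess its mode and then, point by point, a grid walk as in the proof of Lemma~\ref{lem:code}. Store only the first and the current point. Test the flow and invariant at each point, and the other formulas at the endpoints. The test of an atom accepts values at least $-\delta/4$ and rejects values at most $-\delta/2$. By facts (a) and (b) of that proof, some guess is accepted if $\reach(H)$ holds, and acceptance implies $\reach(H^\delta)$. Now apply $\mathsf{NPSPACE}=\mathsf{PSPACE}$~\cite{Savitch}.

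For hardness, code closed prenex quantified Boolean formulas by integers $N\geq3$, so that formula $N$ has $\nu\leq\log_2N$ variables. Invalid codes denote a false formula. Draw the evaluation tree of formula $N$ as a network of bounded slope, and keep a contact when the matrix is true at its leaf. Call the resulting sets $S_N$ and $\Gamma_N$, where $\Gamma_N$ takes the first true branch at each disjunction.

Each level multiplies $\ell+h$ by at most $6$. So $D\leq4\cdot6^\nu$ and $\rho\geq N^{-5}$. Whether a given lattice edge belongs to $S_N$ is decided in time polynomial in $\log N$, by descending through the construction. The path $\Gamma_N$ is computable in time polynomial in $N$.

The functions $\beta_N(u)=\max(0,N^{-5}-|u-1/N|)$ have disjoint supports. Define
\[
g(u,t,y)=\sum_{N\geq3}\Bigl(\min\bigl(\beta_N(u),\dist((t,y),S_N)\bigr)+2^{-N}\min\bigl(\beta_N(u),\dist((t,y),\Gamma_N)\bigr)\Bigr).
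\]
This function is $2$-Lipschitz. To compute it within $O(2^{-j})$, we may therefore assume dyadic arguments with $O(j)$ bits. The value is zero if $u\leq0$. Otherwise only the integer $N$ nearest to $1/u$ can contribute, and it has $O(j)$ bits. The first summand depends on $O(1)$ lattice edges near $(t,y)$. The second is negligible if $N>j$, and is computed directly if $N\leq j$. So $g$ is polynomial-time computable.

Put $A=3\delta N^5$. Let $H_N$ have initial set $Ax=0$, unsafe set $A(x-\theta)\geq0$, and flow $Ax=0\wedge A\,g(1/N,t,y)=0$. Its description is computable in time polynomial in $\log N$. The flow follows $\Gamma_N$, so it is deterministic and well-defined. If formula $N$ is true, then $\reach(H_N)$ holds. If $\reach(H_N^\delta)$ holds, then Lemma~\ref{lem:path}, with tolerance $N^{-5}/3$, shows that formula $N$ is true. Every correct answer thus decides the formula.\qed
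\end{proof}

\section{Discussion}\label{sec:disc}

For a plain automaton, exact reachability is expressed by the obvious existential sentence. Its whole difficulty comes from weakening, which adds approximate solutions of the flow predicate that no trajectory can reach. A faithful encoding has to tell these from the reachable ones.

If the flow is presented as $y=F(x,t)$, as it is for ODE solutions, one can substitute $F(x,t)$ for $y$ in the invariant. This also removes the defect in Example~\ref{ex:fail}. Such a translation looks inside the flow formula, so it is not a scheme, and our lower bounds do not apply to it.

Our schemes mark the limit of the method and are not proposed for implementation. Their size is exponential in $k$. We have not closed the factor $j$ between Theorems~\ref{thm:alt} and~\ref{thm:lowalt}, nor determined the best modulus for $r\geq2$ without a bound on speed.

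\section{Conclusion}\label{sec:concl}

On compact boxes and over all computable functions, bounded reachability has an exact and faithful encoding with two real quantifiers. Its cost is precision. The optimal modulus of an $\exists\forall$ scheme for all automata is $\Theta(e_n(j))$. For regular automata and $r$ pairs of blocks it is $2^{j/r}$ up to a factor $O(j)$, so no fixed amount of alternation makes it subexponential.

\section*{Appendix}

\paragraph{Proof of Lemma~\ref{lem:code}.}
Let $m=2^j$, and consider the $G=(m+1)^{n+1}$ points of $[0,1]\times X$ whose coordinates are multiples of $1/m$. A {\em walk} is a finite sequence of such points in which consecutive points are at most $1/m$ apart, and time starts at $0$ and never decreases. Its {\em trace} consists of its first point, its last point and its set of points.

Let $N_j$ be the set of traces. The trace of an extended walk depends only on the old trace and the new point, so $N_j$ is computable by a finite search. Clearly $|N_j|\leq G^22^G$. For $n=1$, the points of a walk at a given time form a grid interval, so $|N_j|\leq G^2(m+2)^{2(m+1)}$. Thus $\log|N_j|=O(e_n(j))$. We need two facts.
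\begin{enumerate}
\item[(a)] {\em Every arc is within $2^{-j}$ of a member of $N_j$.} Sample the graph so that the pieces between samples have diameter at most $1/(2m)$. Round each coordinate to the nearest multiple of $1/m$, with ties rounded down. This gives a walk whose trace is close enough.
\item[(b)] {\em Every member of $N_j$ is within $2^{1-j}$ of an arc.} Take a walk $(t_i,y_i)$, $0\leq i\leq R$, with this trace. By repeating a point we may assume $R\geq1$. Replace $t_i$ by $(1-1/m)t_i+i/(mR)$. The new times start at $0$, increase strictly, stay in $[0,1]$, and differ from the old ones by at most $1/m$. Now interpolate linearly.
\end{enumerate}
It follows that each member of $N_j$ has a member of $N_{j+1}$ within distance $3\cdot2^{-j}$. Call these its {\em successors}.

Read $c$ in blocks of $\lceil\log_2|N_j|\rceil$ bits. The first block selects $w_0\in N_0$, and each later block selects a successor $w_{j+1}$ of $w_j$. Indices are taken modulo the number of choices, so every string is a code. The sequence converges, and $w_j$ is within $6\cdot2^{-j}$ of the limit. Define $(p(c),p'(c),K(c))$ to be this limit. It lies in $W$ by (b). Every arc occurs, since its approximations from (a) form a sequence of successors.

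Let $K_j$ be the point set of $w_j$. Read $s$ in the same manner, to select $z_0\in K_0$ and then $z_{j+1}\in K_{j+1}$ with $\|z_{j+1}-z_j\|\leq9\cdot2^{-j}$. A choice always exists, because $w_{j+1}$ is a successor of $w_j$. Put $\pi(c,s)=\lim z_j$, which lies in $K(c)$. Conversely, for $z\in K(c)$ choose $z_j\in K_j$ within $6\cdot2^{-j}$ of $z$. This sequence is admissible and converges to $z$.

Accuracy $2^{-j}$ requires the blocks up to index $j+O(1)$. Their total length is $O(e_n(j))$.\qed

\paragraph{Proof of Lemma~\ref{lem:mono}.}
For monotone $F$ and $f$, let $\err(F,f)$ be the fraction of minimal true points of $f$ that $F$ rejects, plus the fraction of maximal false points of $f$ that $F$ accepts. We prove by induction that a $(d,b,a)$-formula $F$ with top gate $\vee$ satisfies
\[
\err(F,f_d^\wedge)\geq\frac12-\frac{(d-1)(b+1)}{B}.
\]
Negating inputs and outputs gives the dual statement for each $d$. Part (1) follows, since the right side is then positive.

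Let $d=1$. If $F$ rejects the all-ones point, the error is at least $1$. Otherwise some leaf accepts that point. This leaf also accepts at least $w-a\geq w/2$ of the $w$ points with a single zero.

Let $d\geq2$. We may assume that $F$ accepts at least half of the minimal true points. Then some child $E$ of its top gate accepts a fraction at least $2^{-b-1}$ of them. Let $E_i$ be $E$ with all variables outside the $i$-th copy of $f_{d-1}^\vee$ set to $1$. Let $\alpha_i$ be the fraction of minimal true points of this copy that $E_i$ accepts.

A minimal true point of $f_d^\wedge$ is a tuple of minimal true points of the copies. If $E$ accepts the tuple, then by monotonicity each $E_i$ accepts its component. Hence $\prod_i\alpha_i\geq2^{-b-1}$, and
\[
\sum_i(1-\alpha_i)\leq-\sum_i\ln\alpha_i\leq b+1.
\]
A maximal false point of $f_d^\wedge$ is a maximal false point of one copy, with ones elsewhere. Since $E\leq F$, the fraction of maximal false points accepted by $E_i$, averaged over $i$, is at most the fraction accepted by $F$. So for some $i$,
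\[
\err(E_i,f_{d-1}^\vee)\leq\err(F,f_d^\wedge)+\frac{b+1}{B}.
\]
The formula $E_i$ has $d-1$ levels and top gate $\wedge$, so the dual induction hypothesis completes the step.

For part (2), some child $E$ accepts a fraction at least $2^{-b}$ of the minimal true points, so $\prod_i\alpha_i\geq2^{-b}$. Each $E_i$ rejects the zero vector, because $E$ accepts no false point. Some leaf of $E_i$ therefore rejects the zero vector, and that leaf accepts at most $a$ of the $w$ unit vectors. Thus $\alpha_i\leq a/w$ for every $i$, and $2^{-b}\leq(a/w)^B$.\qed

\end{document}
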